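# Worst-Case Path Lengths for Clustered Lasso and OSCAR at a Given Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Lasso and OSCAR group regression coefficients through pairwise penalties, and the cost of tracing their exact solution paths is governed by the number of linear segments. This paper determines the worst-case exponent of that number in terms of the number $p$ of features and the condition number $\kappa$ of the Gram matrix, for all $\kappa=2^{o(p)}$. The exponent is $(1+o(1))\,p\,\phi(t)+O(\log(p\kappa))$, where $t=(\kappa-1)^2p^2/4$ for clustered Lasso, $t=(\kappa-1)^2p^2$ for OSCAR, and $\phi$ interpolates linearly between the values $\phi(L^2-1)=1-1/L$. Exponentially long paths therefore exist at $\kappa=1+O(1/p)$, where every Lasso path has at most $p$ breakpoints. For each fixed $\kappa>1$, the worst case is $2^p$ up to a polynomial factor, although there are more than $p!$ possible groupings. We also show that existing path algorithms can spend cubically many internal steps on a path with at most $p$ breakpoints.

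## 1 Introduction

Pairwise penalties let a regression method discover groups of features that were not specified in advance. For $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$, clustered Lasso [14] solves

$$
\min_\beta\ \frac12\|y-X\beta\|^2+\lambda_1\sum_i|\beta_i|+\lambda_2\sum_{j<k}|\beta_j-\beta_k|, \tag{1}
$$

and OSCAR [4] solves

$$
\min_\beta\ \frac12\|y-X\beta\|^2+\lambda_1\sum_i|\beta_i|+\lambda_2\sum_{j<k}\max\{|\beta_j|,|\beta_k|\}. \tag{2}
$$

Takahashi and Nomura [15] gave exact path algorithms for both problems, and algorithms for the more general SLOPE penalty followed [5, 13]. The running time in [15] is expressed through numbers of events, which are not bounded there. At one extreme, when $X=I_p$ and $\lambda_1=0$, the groups of (1) never split [1, 8]. At the other, Mairal and Yu [11] constructed Lasso paths ($\lambda_2=0$) with $(3^p+1)/2$ segments, using columns of rapidly decreasing scale. Exponential examples are also known for support vector machines [7] and complementarity problems [6, 12], while random perturbation of the design makes Lasso paths polynomially long [9]. These results do not say how far a design may be from orthonormal before the paths of (1) and (2) become long. The usual upper bound, which counts all groupings, is $2^{\Theta(p\log p)}$ and ignores the design.

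In this article, we answer that question with lower and upper bounds whose exponents match, including the leading constant. The lower bounds apply to every algorithm that lists the exact path. The upper bounds show that, for $\kappa=2^{o(p)}$, the exponent of our examples cannot be improved.

## 2 Path length for clustered Lasso

In this section, we state the result for (1). We use the setting of [15], in which $\operatorname{rank}(X)=p$ and $[\lambda_1,\lambda_2]=\eta[\bar\lambda_1,\bar\lambda_2]$ with $\eta>0$. The direction is fixed, with $\bar\lambda_1\ge0$ and $\bar\lambda_2>0$. Unless stated otherwise, constants depend only on $\bar\lambda_1/\bar\lambda_2$.

### 2.1 Piecewise linearity

The *pattern* of $\beta$ is the list of signs of all $\beta_i$ and all $\beta_i-\beta_j$. It records the fused groups, their order and their signs, and it determines the subdifferential of the penalty.

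If $\beta(\eta)$ and $\beta(\eta')$ have the same pattern, linear interpolation between them satisfies the optimality condition, as in [11]. Each pattern on the path therefore occupies one interval, possibly a point, on which $\beta(\eta)$ is affine. A *segment* is a maximal interval on which $\beta(\eta)$ is affine, so there are no more segments than patterns on the path.

Let $N_{\rm CL}(p,\kappa)$ be the largest number of segments over all $n$, $y$ and $X$ such that the ratio of the extreme eigenvalues of $X^\top X$ is at most $\kappa$.

### 2.2 Growth rate

Define $\phi:[0,\infty)\to[0,1)$ by

$$
\phi(L^2-1)=1-\frac1L,\qquad L=1,2,\dots,
$$

and by linear interpolation between these points. In particular, $\phi(t)=t/6$ for $t\le3$.

**Theorem 1.** *There is a constant $C$ such that, for all $p\ge2$ and $\kappa\ge1$, the number $N=N_{\rm CL}(p,\kappa)$ satisfies*

$$
p\phi(t)-C\ \le\ \log_2N\ \le\ \min\{(1+Cp^{-1/10})\,p\phi(t),\ p\}+C\log(p\kappa), \tag{3}
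$$

*where $t=(\kappa-1)^2p^2/4$. The lower bound holds with $n=p$.*

The lower bound is proved in Appendix A and the upper bound in Appendix B.

### 2.3 Events behind the growth rate

We explain informally where $\phi$ comes from. With an orthonormal design, neighboring coefficients approach each other at a fixed speed, which we normalize to one. A block of $L$ consecutive coefficients can fuse and split repeatedly if the design cancels these relative speeds. The squared norm of the required change in velocity is

$$
\sum_{k=1}^L\Big(k-\frac{L+1}2\Big)^2=\frac{L^3-L}{12}.
$$

The whole velocity vector has norm of order $p^{3/2}$, because each coefficient appears in $p-1$ pairwise terms. A design with condition number $\kappa$ near one can thus supply a change of squared norm about $pt/12$.

Once the relative speeds are cancelled, an arbitrarily small further perturbation makes the path visit every combination of ties between neighbors inside the blocks. Each block then contributes $L-1$ to the exponent at a cost of $(L^3-L)/12$. Optimizing the block lengths gives $p\phi(t)$.

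## 3 Path length for OSCAR

In this section, we give the corresponding result for (2). The pattern now also includes the signs of all $\beta_i+\beta_j$. Section 2.1 applies unchanged, and we define $N_{\rm OS}(p,\kappa)$ in the same way.

### 3.1 Growth rate

For the same relative speed between neighbors, the velocity vector of OSCAR is asymptotically twice as long as that of clustered Lasso. This changes $t$ by a factor of four.

**Theorem 2.** *The bounds (3) hold for $N=N_{\rm OS}(p,\kappa)$ with $t=(\kappa-1)^2p^2$. The lower bound holds with $n=p$.*

Appendices A and B treat both penalties together. The following regimes are read off from (3).

**Corollary 1.** *Let $N$ be $N_{\rm CL}(p,\kappa)$ or $N_{\rm OS}(p,\kappa)$, where $\kappa$ may depend on $p$.*

1. *$N$ is polynomially bounded in $p$ if and only if $\kappa-1=O(p^{-3/2}\sqrt{\log p})$.*
2. *If $\kappa=1+c/p$ with $c>0$ fixed, then $p^{-1}\log_2N$ tends to $\phi(c^2/4)$ for clustered Lasso and to $\phi(c^2)$ for OSCAR.*
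3. *If $p(\kappa-1)\to\infty$ and $\log\kappa=o(p)$, then $N=2^{(1+o(1))p}$.*
4. *For fixed $\kappa>1$, there is $c_\kappa>0$ with $c_\kappa2^p\le N\le(p\kappa)^C2^p$.*

For example, the worst OSCAR path has $2^{p/2+o(p)}$ segments at $\kappa=1+\sqrt3/p$ and $2^{2p/3+o(p)}$ segments at $\kappa=1+\sqrt8/p$.

### 3.2 Comparison with Lasso

These long paths are caused by the pairwise terms. Scale $\Sigma=X^\top X$ so that $\|\Sigma-I_p\|\le(\kappa-1)/(\kappa+1)$. On a Lasso segment with support $S$ and sign vector $s$, the slope is $-\Sigma_{SS}^{-1}s$, which lies within $(\kappa-1)\sqrt p/2$ of $-s$. If $\kappa<1+2/\sqrt p$, every nonzero coefficient therefore moves toward zero, and there are at most $p$ breakpoints. At $\kappa=1+1/\sqrt p$, in contrast, Theorems 1 and 2 give paths with $2^{p-O(\sqrt p)}$ segments.

## 4 Complexity of the path algorithms

The algorithms of [15] run in time

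$$
O\big(np^2+(T_{\rm fuse}+T_{\rm split})np+T_{\rm switch}\,n\big), \tag{4}
$$

where the three counts refer to fusing, splitting and switching events. A switching event maintains the order of the gradient entries within a group and does not bend the path.

While the pattern is constant, the gradient is affine in $\eta$, so it causes $O(p^2)$ switches. Appendix B proves the upper bound in (3) for the number of patterns. When events do not coincide, the same bound, with a larger $C$, therefore holds for the number of iterations.

The lower bounds also limit the suggestion in [15] to trace only a short range of $\eta$. In Appendix A, all the segments that we count can be made to meet an arbitrarily short interval around $\eta=1$.

In the experiments of [15], switching events roughly doubled the number of iterations. In the worst case they multiply it by the full factor of order $p^2$, however well conditioned the design is.

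**Theorem 3.** *For either penalty, every $\kappa>1$ and every $p\ge18$, there is an instance with $n=p$ and condition number at most $\kappa$ such that*

$$
T_{\rm split}=0,\qquad T_{\rm fuse}\le p,\qquad T_{\rm switch}\ge p^3/27-O(p^2).
$$

On these instances, the last term of (4) exceeds the others by a factor of order $p$. The proof is in Appendix C.

## 5 Conclusion

We determined the worst-case exponent of clustered Lasso and OSCAR paths for every subexponential condition number. Polynomial path length is guaranteed only for $\kappa-1=O(p^{-3/2}\sqrt{\log p})$. The exponent per feature rises from zero to one on the scale $\kappa-1\asymp1/p$, with a change of slope for each block length. Our bounds do not match when $\log\kappa$ is of order $p$ or larger.

## 6 Broader Impact

This work is theoretical. It shows that good conditioning alone does not guarantee that exact path following is affordable. The examples are finely tuned and do not predict running times on typical data.

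## Appendix A. Proofs of the lower bounds in Theorems 1 and 2

We first fix notation for all appendices. After rescaling $\eta$, the penalty is $\eta\Omega(\beta)$ with

$$
\Omega(\beta)=\sum_{\alpha\in\mathcal A}c_\alpha|\alpha^\top\beta|.
$$

The set $\mathcal A$ contains the unit vectors $e_i$, with a common weight $\ell\ge0$, and the vectors $e_k-e_j$ for $j<k$, with weight $1/2$. For OSCAR it also contains the vectors $e_k+e_j$, with weight $1/2$.

Put $w_k=k-(p+1)/2$ for clustered Lasso and $w_k=k-1$ for OSCAR, and let

$$
\omega=w+\ell\mathbf 1,\qquad W=\|w\|+\ell\sqrt p,\qquad \delta=\frac{\kappa-1}{\kappa+1}.
$$

Then $\Omega(\beta)=\omega^\top\beta$ for $0\le\beta_1\le\dots\le\beta_p$, and every subgradient of $\Omega$ has norm at most $W$. For both penalties,

$$
\Big(1-\frac3{2p}\Big)pt\le3(\kappa-1)^2\|w\|^2\le3(\kappa-1)^2W^2\le(1+O(1/p))\,pt. \tag{5}
$$

The slope of $\phi$ between $L^2-1$ and $(L+1)^2-1$ is $1/(L(L+1)(2L+1))$. Hence $\phi$ is increasing and concave, and

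$$
\phi'(t)\le\frac2{(1+t)^{3/2}},\qquad \phi(t)\ge\frac t{6(1+t)},\qquad \phi(t)\ge1-\frac2{\sqrt{1+t}}. \tag{6}
$$

Our first lemma gives a line that crosses all cones of a complementarity problem. Such lines go back to Murty [12], and Fathi [6] gave symmetric examples. The device of adding a variable that makes the previous path retrace itself is also used in [11]. Here we need the matrix to be arbitrarily close to a prescribed tridiagonal one.

**Lemma 1.** *Let $H^0$ be a symmetric tridiagonal $m\times m$ matrix and let $\varepsilon>0$. There are a symmetric $H$ with $\max_{j,k}|H_{jk}-H^0_{jk}|\le\varepsilon$ and vectors $q,d$ with the following property. For each $S\subseteq\{1,\dots,m\}$, there are $\tau\in\mathbb R$ and vectors $\xi,g\ge0$ such that*

$$
g=q+\tau d+H\xi,\qquad \operatorname{supp}\xi=S,\qquad \operatorname{supp}g=S^c. \tag{7}
$$

*Proof.* We use induction on $m$, with the additional requirement $\|d-e_1\|_\infty\le\theta$ for any prescribed $\theta>0$. For $m=1$, take $H=H^0$, $q=0$ and $d=1$.

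For $m>1$, choose $c\ne0$ within $\varepsilon/2$ of $H^0_{12}$. Apply the hypothesis to the submatrix on the last $m-1$ indices, requiring $\|d'-e_1\|_\infty\le\varepsilon/(2|c|)$. This gives $H',q',d'$ and one solution $(\tau',\xi',g')$ of (7) for each subset. Set

$$
H=\begin{bmatrix}H^0_{11}&c\,d'^\top\\ c\,d'&H'\end{bmatrix},\qquad
q=\begin{bmatrix}q_1\\q'\end{bmatrix},\qquad
d=\begin{bmatrix}d_1\\d'\end{bmatrix}.
$$

Since $H^0$ is tridiagonal, $H$ is entrywise within $\varepsilon$ of it. Choose $d_1$ with $cd_1>H^0_{11}$ and $|d_1|>\|d'\|_\infty/\theta$. Then choose $q_1$ so large that

$$
s=q_1+\tau'd_1+c\,d'^\top\xi'>0
$$

for each of the finitely many chosen solutions. With $\xi_1=s/(cd_1-H^0_{11})>0$, each of them yields two solutions of (7):

$$
\tau=\tau',\quad \xi=(0,\xi'),\quad g=(s,g'),
$$

$$
\tau=\tau'-c\xi_1,\quad \xi=(\xi_1,\xi'),\quad g=(0,g').
$$

These cover all $S$. Finally, replace $d$ by $d/d_1$ and every $\tau$ by $d_1\tau$. ∎

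The next lemma realizes this system inside a solution path.

**Lemma 2.** *Partition $\{1,\dots,p\}$ into consecutive blocks of lengths $L_j$, and put $m=\sum_j(L_j-1)$. If*

$$
\sum_j\frac{L_j^3-L_j}{12}<\frac{(\kappa-1)^2}{2(\kappa^2+1)}\|w\|^2, \tag{8}
$$

*then some instance with $n=p$ and condition number less than $\kappa$ has at least $2^m$ segments.*

*Proof.* We may assume $m\ge1$. Let $B$ have the $m$ columns $e_{k+1}-e_k$ for which $k$ and $k+1$ share a block, in increasing order of $k$. Let $\bar\omega$ be the blockwise average of $\omega$ and put $u=\bar\omega-\omega$. Then $B^\top\bar\omega=0$, $u^\top\bar\omega=0$, and $\|u\|^2$ is the left side of (8).

The right side of (8) is at most $\delta^2\|\omega\|^2/(1+\delta^2)$, so $\|u\|<\delta\|\bar\omega\|$. The matrix

$$
A_0=I_p+\frac{u\bar\omega^\top+\bar\omega u^\top}{\|\bar\omega\|^2}
$$

has extreme eigenvalues $1\pm\|u\|/\|\bar\omega\|$. It is therefore positive definite with condition number less than $\kappa$. Moreover,

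$$
B^\top A_0B=B^\top B,\qquad B^\top A_0\omega=B^\top(\omega+u)=0.
$$

Apply Lemma 1 to the tridiagonal matrix $B^\top B$. By rescaling $\tau$, we can make $d$ as small as we wish. Since $\bar\omega\ne0$, the matrix $[B,\omega]$ has independent columns and hence a left inverse $R$. Define

$$
A=A_0+R^\top\begin{bmatrix}H-B^\top B&-d\\-d^\top&0\end{bmatrix}R.
$$

Then $B^\top AB=H$ and $B^\top A\omega=-d$. For small $\varepsilon$ and $d$, the matrix $A$ is still positive definite with condition number less than $\kappa$.

Fix one solution of (7) for each $S$. Multiply $q$ and all these solutions by a small positive number, so that $|\tau|<1/2$ and $\|\xi\|_\infty<1/2$ for each of them. Choose $b$ with $B^\top b=q-d$, and set $X=A^{-1/2}$ and $y=Xb$. For each solution, put

$$
\eta=1+\tau,\qquad \beta=b-A(\eta\omega-B\xi).
$$

We have $B^\top\beta=q+\tau d+H\xi=g$. Adding a blockwise constant vector to $b$ does not affect this identity. We can therefore arrange that all $2^m$ vectors $\beta$ are positive and increase strictly across block boundaries. They are then nondecreasing.

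Near a positive vector, $\Omega$ is a linear function plus $\frac12\sum_{j<k}|\beta_k-\beta_j|$. The subgradient $\omega$ gives each $e_k-e_j$ the coefficient $1/2$. When $\beta_k=\beta_{k+1}$, the coefficient of $e_{k+1}-e_k$ may be lowered by any amount in $[0,1]$. Since $0\le\xi/\eta\le1$, and $\xi$ is supported where $g=0$, we obtain

$$
X^\top(y-X\beta)=\eta\omega-B\xi\in\eta\,\partial\Omega(\beta).
$$

Thus $\beta$ is the solution at $\eta$.

Because $H$ is positive definite, each solution of (7) extends continuously to nearby $\tau$ with the same supports. Each $S$ is therefore the zero set of $B^\top\beta(\eta)$ on an open interval. A coordinate of $B^\top\beta(\eta)$ that vanishes on an open part of a segment vanishes on the whole segment. Different sets $S$ thus require different segments. ∎

*Proof of the lower bound in (3).* Given $t'\ge0$, write

$$
t'=\theta(L^2-1)+(1-\theta)((L+1)^2-1),\qquad 0\le\theta\le1.
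$$

Divide the first $\lceil\theta p\rceil$ indices into blocks of length $L$, and the rest into blocks of length $L+1$, allowing one shorter block in each part. Then $\sum_j(L_j^3-L_j)\le pt'$. The number of blocks is at most $\theta p/L+(1-\theta)p/(L+1)+3$, so $m\ge p\phi(t')-3$.

For $1<\kappa\le2$, take $t'=(1-\frac3{2p})t/\kappa^2$. Then (5) implies (8). We have $t'\ge t/16$, and $\kappa-1\le2\sqrt t/p$ gives

$$
t-t'\le t(2+4\sqrt t)/p.
$$

By the first inequality in (6), $\phi(t)-\phi(t')=O(1/p)$. Lemma 2 now gives $\log_2N\ge p\phi(t)-O(1)$.

For $\kappa>2$, use the example for $\kappa=2$, whose exponent is $p-O(1)$ by (6). The case $\kappa=1$ is trivial. ∎

## Appendix B. Proofs of the upper bounds in Theorems 1 and 2

We first divide the path into intervals on which the coefficients keep one weak order. We then subdivide until the effect of the design on the velocities is almost constant, and count the ties that can still break.

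Scaling $X$ and $y$ together only rescales $\eta$, so we assume $\|\Sigma-I_p\|\le\delta$ for $\Sigma=X^\top X$. With $b=\Sigma^{-1}X^\top y$, the optimality condition is

$$
z(\eta):=\Sigma(b-\beta(\eta))/\eta\in\partial\Omega(\beta(\eta)).
$$

A dot denotes differentiation in $\eta$. Statements about derivatives exclude finitely many points.

If $\eta$ and $\eta'$ have the same pattern, then $z(\eta')^\top\beta(\eta)=\Omega(\beta(\eta))$. Differentiating in both variables gives $\dot z^\top\dot\beta=0$. From $-\Sigma\dot\beta=z+\eta\dot z$ we get $\dot\beta^\top\Sigma\dot\beta=-\dot\beta^\top z$, and hence

$$
\|\dot\beta\|\le\frac W{1-\delta},\qquad \|\eta\dot z\|\le(\kappa+1)W. \tag{9}
$$

Li and Singer [9] also combine Lipschitz bounds of this kind with a subdivision of the parameter range.

### B.1 Intervals with a fixed order

**Lemma 3.** *The range $(0,\infty)$ is covered by $(p\kappa)^{O(1)}$ intervals with the following properties. After relabeling the features for a given interval, $\beta$ (for clustered Lasso) or $|\beta|$ (for OSCAR) has nondecreasing entries throughout it. The vector $\operatorname{sign}(\beta)$ takes at most $(p+1)^2$ values on it.*

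*Proof.* We first find intervals on which any two values of $z$ are within distance one. Let $\theta=1/(4\sum_\alpha c_\alpha)$. For each of the at most $p^2$ vectors $\alpha$, the condition

$$
\theta\eta\le|\alpha^\top b|\le2\kappa W\eta \tag{10}
$$

defines a possibly empty interval whose length in $\log\eta$ is $O(\log(p\kappa))$. By (9), it divides into $(p\kappa)^{O(1)}$ intervals of the required kind.

Removing the intervals (10) leaves at most $p^2+1$ components. On a given component, each $\alpha$ is either *large* throughout, meaning $|\alpha^\top b|>2\kappa W\eta$, or *small* throughout, meaning $|\alpha^\top b|<\theta\eta$. Since $|\alpha^\top(\beta-b)|\le2\kappa W\eta$, a large $\alpha$ gives $\alpha^\top\beta$ a constant nonzero sign.

For $\eta<\eta'$ in the component, the difference $\Delta=z(\eta)-z(\eta')$ is thus a combination of small vectors $\alpha$, with coefficients at most $2c_\alpha$ in absolute value. Hence $|\Delta^\top b|\le\eta/2$. We have $z\in\partial\Omega(\beta/\eta)$ and $\beta/\eta=b/\eta-\Sigma^{-1}z$, so monotonicity of $\partial\Omega$ gives

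$$
\frac12\|\Delta\|^2\le\Delta^\top\Sigma^{-1}\Delta\le\Big(\frac1\eta-\frac1{\eta'}\Big)\Delta^\top b\le\frac12.
$$

Each component is therefore already of the required kind.

Now let $\alpha=e_k\pm e_j$ belong to $\mathcal A$. The function $\Omega(\beta)-\frac12|\alpha^\top\beta|$ is convex and invariant under the reflection $\beta\mapsto\beta-\alpha\alpha^\top\beta$. Its subgradients $z'$ thus satisfy $(\alpha^\top z')(\alpha^\top\beta)\ge0$. Consequently, $\alpha^\top\beta>0$ implies $\alpha^\top z\ge1$, and $\alpha^\top\beta<0$ implies $\alpha^\top z\le-1$. On each of our intervals, $\alpha^\top z$ varies by at most $\sqrt2$, so $\alpha^\top\beta$ cannot take both signs.

For clustered Lasso, this gives a common weak order. The sign vector is then determined by the numbers of negative and positive entries.

For OSCAR, each pair $(\beta_j,\beta_k)$ stays in one closed quadrant bounded by the two diagonals. This gives a common weak order of the absolute values. In such a quadrant, one of the two coordinates cannot take both signs, so at most one coordinate of $\beta$ takes both signs. The sign vector is determined by the sign of that coordinate and the number of zeros. ∎

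On each interval, a pattern is determined by the sign vector and the ties between the $p-1$ pairs of neighbors. This proves

$$
\#\{\text{patterns on the path}\}\le(p\kappa)^{O(1)}2^p. \tag{11}
$$

### B.2 Intervals with almost constant velocity

Fix an interval $I$ from Lemma 3, with its labeling. Put

$$
v=\beta+\eta z=\Sigma b+(I_p-\Sigma)\beta,\qquad \rho=(\kappa-1)W/2.
$$

Let $a=v$ for clustered Lasso and $a=|v|$ for OSCAR. By (9), $\|\dot a\|\le\|\dot v\|\le\rho$. Let $\gamma$ be the projection of $a-\eta w$ onto the cone of nondecreasing vectors. Then

$$
\beta_i=\begin{cases}\operatorname{sign}(\gamma_i)(|\gamma_i|-\eta\ell)_+&\text{for clustered Lasso},\\ \operatorname{sign}(v_i)(\gamma_i-\eta\ell)_+&\text{for OSCAR}.\end{cases} \tag{12}
$$

These are the isotonic forms of the proximal maps [3, 10]. We verify them here because $a$ need not be sorted. The vector $\beta$ minimizes $\frac12\|x-v\|^2+\eta\Omega(x)$. By Lemma 3, and sign symmetry for OSCAR, $\beta$ or $|\beta|$ therefore minimizes

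$$
\frac12\|x-(a-\eta w)\|^2+\eta\ell\|x\|_1
$$

over nondecreasing $x$, with $x\ge0$ also imposed for OSCAR. Thresholding $\gamma$ preserves its order and all its ties. Hence the normal vector $a-\eta w-\gamma$ to the cone at $\gamma$ is still normal at the thresholded vector, which is the optimality condition for this problem.

Call $k\in\{1,\dots,p-1\}$ an *open cut* if $\gamma_k<\gamma_{k+1}$. The open cuts divide the indices into *blocks*. By (12), the open cuts and $\operatorname{sign}(\beta)$ determine the pattern.

We use the standard characterization of isotonic regression [2]: the partial sums of $a-\eta w-\gamma$ are nonnegative, and they vanish at $p$ and at every open cut. In particular, if $\Pi$ denotes averaging over the current blocks, then

$$
\dot\gamma=\Pi(\dot a-w). \tag{13}
$$

**Lemma 4.** *Suppose that, at some point of $I$, a cut divides a block of length $L$ into parts of lengths $h$ and $L-h$. If this cut is open at a later point of $I$, then $h(L-h)L\le4\rho^2$.*

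*Proof.* For a vector $x$, let $D(x)$ be its mean on the right part minus its mean on the left part. The partial sum conditions give $D(a-\eta w)\le0$ at the earlier point and $D(a-\eta w)>0$ at the later one. Since $D(w)=L/2$, we have $D(\dot a)>L/2$ somewhere in between. By Cauchy–Schwarz, $D(\dot a)\le\rho\sqrt{L/(h(L-h))}$. ∎

**Lemma 5.** *Let $r=\rho+1$. The interval $I$ can be divided at $O(p^3)$ points so that, within each open piece,*

$$
\|\dot a(\eta)-\dot a(\eta')\|_\infty\le\varepsilon,\qquad \varepsilon=O\big(\delta(\sqrt p\,r^{2/3}+r^{3/2})\big).
$$

*Proof.* We subdivide three times.

*Step 1: the variation of $\dot\gamma$.* For each cut, divide $I$ at the supremum of the points where it is open. Fix a resulting open piece and two points $\eta,\eta'$ in it. Any cut that is open at $\eta'$ is also open at some point of $I$ later than $\eta$. Lemma 4 therefore applies whenever such a cut lies inside a block at $\eta$.

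Let $\Pi,\Pi'$ be the averaging maps at $\eta,\eta'$, and let $\Pi''$ average over the common refinement of the two partitions. Consider a block of length $L$ at $\eta$. Each cut of the refinement inside it is within $8r^2/L^2$ of one end. The longest of its parts, whose lengths we call $L_i$, thus has length at least $L-16r^2/L^2$. The contribution of this block to $\|\Pi''w-\Pi w\|^2$ is

$$
\frac{L^3-\sum_iL_i^3}{12}\le\min\Big\{4r^2,\frac{L^3}{12}\Big\}\le(4r^2)^{2/3}\Big(\frac{L^3}{12}\Big)^{1/3}\le2Lr^{4/3}.
$$

Summing over blocks gives $\|\Pi''w-\Pi w\|^2\le2pr^{4/3}$. The same holds for $\Pi'$, so (13) yields

$$
\|\dot\gamma(\eta)-\dot\gamma(\eta')\|\le2r+3\sqrt p\,r^{2/3}. \tag{14}
$$

*Step 2: the variation of $\dot\beta$.* Call a block *long* if its length exceeds $2r+1$. By Lemma 4, a long block at $\eta$ is contained in a block at $\eta'$, and conversely. The long blocks are therefore the same throughout the piece.

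For $i$ in a long block $J$, let $\mu_i$ be the mean of $w$ on $J$ and put $r_i=r/\sqrt{|J|}$. For every other $i$, put $\mu_i=w_i$ and $r_i=2r$. By (13), $|\dot\gamma_i+\mu_i|\le r_i$ throughout the piece.

If $|\mu_i|>r_i+\ell$, both functions $\gamma_i\pm\eta\ell$ are strictly monotone. Subdivide at their zeros, of which there are at most $2p$ in total. On each new piece, such a coefficient $\beta_i$ has constant sign. By (12), $\dot\beta_i$ then varies no more than $\dot\gamma_i$ does.

The remaining indices satisfy $|\dot\beta_i|\le2r_i+2\ell$ and $|\mu_i|\le2r+\ell$. Regard each long block as one unit, and each index outside the long blocks as one unit. Distinct units have values of $\mu$ at least one apart, so the remaining indices form $O(r)$ units. Each unit contributes at most $4r^2$ to $\sum_i r_i^2$. Hence $\sum_i\dot\beta_i^2=O(r^3+p)$ over these indices.

Combining this with (14) and $\dot v=(I_p-\Sigma)\dot\beta$, we find on each new piece that

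$$
\|\dot v(\eta)-\dot v(\eta')\|\le\varepsilon_0=O\big(\delta(\sqrt p\,r^{2/3}+r^{3/2})\big).
$$

This proves the lemma for clustered Lasso.

*Step 3: absolute values for OSCAR.* If $\dot v_i$ has one strict sign on a piece, then $v_i$ has at most one zero there. After subdividing at that zero, $\dot a_i=\pm\dot v_i$ with a fixed sign. Otherwise, $\dot v_i$ takes both a nonnegative and a nonpositive value, so $|\dot a_i|\le\varepsilon_0$ throughout. In both cases $\varepsilon=2\varepsilon_0$ suffices. ∎

### B.3 Cuts that can reopen

The next lemma recovers the block cost of Appendix A for an arbitrary instance.

**Lemma 6.** *Suppose that $\|\dot a-u\|_\infty\le\varepsilon<1/2$ on a subinterval of $I$, where $u$ is a fixed vector with $\|u\|\le\rho$. Then the set of open cuts takes at most $p\,2^{p\phi(t^*)}$ values there, where*

$$
t^*=\frac{12\rho^2}{p(1-2\varepsilon)^2}.
$$

*Proof.* Put $f=u-(1-2\varepsilon)w$ and $F_k=\sum_{i\le k}f_i$ for $0\le k\le p$. Call a cut $k$ *stable* if $(k,F_k)$ lies on the least concave majorant of these points. For a stable $k$, the mean of $f$ on any interval ending at $k$ is at least its mean on any interval starting at $k+1$.

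Suppose that a stable cut $k$ is open. Let $D(x)$ be the mean of $x$ on the block to its right minus the mean on the block to its left. Since $D(w)\ge1$, equation (13) gives

$$
\dot\gamma_{k+1}-\dot\gamma_k\le D(u)+2\varepsilon-D(w)\le D(f)\le0.
$$

Thus a stable cut never reopens after closing. The set of open stable cuts takes at most $p$ values.

The stable cuts divide the indices into intervals $J_j$ of lengths $L_j$, leaving $m=\sum_j(L_j-1)$ other cuts. On each $J_j$, the points $(k,F_k)$ lie below the chord joining the endpoints. The partial sums of $f$ minus its mean on $J_j$ are therefore nonpositive. With $\bar w_j$ the mean of $w$ on $J_j$, summation by parts gives $\sum_{i\in J_j}f_i(w_i-\bar w_j)\ge0$. Equivalently,

$$
\sum_{i\in J_j}u_i(w_i-\bar w_j)\ge(1-2\varepsilon)\sum_{i\in J_j}(w_i-\bar w_j)^2.
$$

By Cauchy–Schwarz,

$$
\sum_{i\in J_j}u_i^2\ge(1-2\varepsilon)^2\,\frac{L_j^3-L_j}{12}.
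$$

Summing over $j$ gives $\sum_j(L_j^3-L_j)\le pt^*$. Since $\phi$ is concave and increasing,

$$
m=\sum_jL_j\,\phi(L_j^2-1)\le p\,\phi\Big(\frac1p\sum_j(L_j^3-L_j)\Big)\le p\phi(t^*).
$$

These $m$ cuts have at most $2^m$ states, which proves the lemma. ∎

*Proof of the upper bound in (3).* The bound with $p$ in the minimum is (11). For the other bound, we may assume that $p$ is large, since (11) covers bounded $p$. Let $c\in(0,1]$ be a small constant.

If $1+t>cp^{1/5}$, then $\phi(t)\ge1-O(p^{-1/10})$ by (6), and the claim follows from (11).

Suppose that $1+t\le cp^{1/5}$. By (5), $r=O(\sqrt{p(1+t)})=O(p^{3/5})$, so $r^{3/2}=O(\sqrt p\,r^{2/3})$. Also $\delta\le\sqrt t/p$. Lemma 5 therefore holds with

$$
\varepsilon=O\big((1+t)^{5/6}p^{-1/6}\big),
$$

which is at most $1/4$ if $c$ is small enough. Apply Lemma 6 on each piece, taking for $u$ any value of $\dot a$ there. Accounting for the intervals, the division points and the sign vectors, we obtain at most $(p\kappa)^{O(1)}2^{p\phi(t^*)}$ patterns.

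By (5), $t^*\le t(1+O(\varepsilon+1/p))$. The first two inequalities in (6) now give

$$
\phi(t^*)\le\phi(t)\Big(1+O\big((1+t)^{1/3}p^{-1/6}\big)\Big)\le\phi(t)\big(1+O(p^{-1/10})\big).
$$

This completes the proofs of Theorems 1 and 2. ∎

## Appendix C. Proof of Theorem 3

We construct one large fused group whose gradient order reverses between successive fusions of other coefficients.

Put $m=\lfloor p/6\rfloor$ and $k=p-2m$. Call the first $k$ indices the *core*, and divide the rest into $m$ consecutive pairs. Let $y^0$ equal $M$ on the core and $((j+1)M,(j+1)M+j)$ on pair $j$, with $M$ large. Let $\beta^0(\eta)$ be the solution for $X=I_p$ and response $y^0$.

For $0\le\eta\le m$, the vector $\beta^0$ is the isotonic regression of $y^0-\eta\omega$. It is positive, the core is one fused group, and the gap within pair $j$ is $(j-\eta)_+$. Its optimality condition holds with coefficient zero on every difference $e_j-e_i$ inside the core.

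By solving a triangular system, choose $c=\sum_jc_j(e_{k+2j}-e_{k+2j-1})$ so that

$$
\psi(\eta):=c^\top\beta^0(\eta)=\sum_jc_j(j-\eta)_+
$$

satisfies $\psi(i)=(-1)^ik$ for $i=0,\dots,m-1$. Define vectors $h$ and $s$, supported on the core, by

$$
h_i=i-\frac{k+1}2,\qquad s_i=h_i^2-\frac1k\sum_{j\le k}h_j^2.
$$

For small $\varepsilon>0$, choose a square matrix $X$ and a response $y$ with

$$
\Sigma=X^\top X=I_p+\varepsilon(hc^\top+ch^\top),\qquad X^\top y=y^0+\varepsilon s.
$$

The condition number tends to one as $\varepsilon\to0$. Since $h^\top\beta^0=0$,

$$
X^\top(X\beta^0-y)=\beta^0-y^0+\varepsilon(\psi h-s).
$$

The last term is supported on the core and sums to zero. For small $\varepsilon$, it can be absorbed by the subgradients of the differences inside the core, uniformly for $1\le\eta\le m-1$. Thus $\beta^0$ is also the solution of the new problem on that range.

The gradient entries of two core indices $i,j$ differ by

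$$
\varepsilon(h_i-h_j)\big(\psi(\eta)-h_i-h_j\big).
$$

Since $|h_i+h_j|<k$, this difference changes sign between any two consecutive integers in $[1,m-1]$. A switching event exchanges a single pair, so

$$
T_{\rm switch}\ge(m-2)\binom k2=\frac{p^3}{27}-O(p^2).
$$

It remains to count the other events on the whole path. For small $\varepsilon$, (9) gives $\|\dot v\|\le1/4$, where $v=\beta+\eta z$ as before. While all coefficients are positive, sorting them gives $\dot\beta=\Pi(\dot v-\omega)$, where $\Pi$ averages over the fused groups. Adjacent groups then approach each other at speed at least $1/2$, so no group splits.

Because $\Sigma\mathbf 1=\mathbf 1$, adding a multiple of $\mathbf 1$ to $y^0$ only translates this part of the path and leaves the switches unchanged. Take the multiple so large that all coefficients merge before any reaches zero. The resulting group cannot split while it is positive. If it reaches zero, then $\beta=0$ remains optimal for all larger $\eta$. Hence $T_{\rm split}=0$ and $T_{\rm fuse}\le p$. ∎
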